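\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Non-Gaussian Equilibria of Mean-Field LQG Games\\ with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scalar mean-field linear-quadratic-Gaussian games on a finite horizon. The common noise is hidden, and each agent has a noisy linear sensor of its own state and of the state-average. Such games are usually solved among linear strategies. We show that this can miss equilibria. First, let $Q$ be the tracking weight, $\alpha$ the coupling constant and $P$ the solution of the individual Riccati equation. If $Q\equiv\alpha P$, every sensor gives exactly one equilibrium, and it is Gaussian. If $Q\not\equiv\alpha P$, some piecewise constant sensor gives a non-Gaussian equilibrium. This converse assumes real-analytic (for instance constant) drift and cost coefficients, nonzero common noise, terminal weight and terminal control gain, and individual state noise that is zero or sufficiently small. Second, there are games with piecewise constant coefficients and no individual state noise that have exactly one Gaussian equilibrium, together with a non-Gaussian one whose cost is smaller by any prescribed factor. Third, all these equilibria are limits of $\epsilon$-Nash equilibria of the finite population.
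\end{abstract}

\noindent\textbf{Key words:} mean-field LQG game, partial observation, common noise, nonlinear equilibrium, Leray--Schauder degree, $\epsilon$-Nash equilibrium.

\section{Introduction}

Mean-field games \cite{hmc,ll} replace a large population by one agent and a consistency condition. In the linear-quadratic-Gaussian (LQG) case with noisy observations there is a standard procedure. One postulates a Gaussian limit for the state-average, computes a Kalman filter and a linear best response, and matches coefficients. See \cite{hcm} for an early instance, \cite{bfh,cnw} for common noise and \cite{fc} for a major agent.

Huang and Wang \cite{hw} carried out this procedure for two information structures. In the first, the common noise is hidden and an agent sees only its own Brownian motion. In the second, the agent has a sensor that depends on the state-average, but it also sees the common noise. In neither case does an agent need to learn about the common noise from the behavior of the others.

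This paper keeps their dynamics, cost and sensor, and hides the common noise. Each agent must then forecast the forecasts of the others, as in Townsend \cite{to}. The best response to a Gaussian state-average is still linear, and no single agent can influence what the others see. We ask whether every equilibrium is therefore Gaussian. The answer is negative.

\begin{itemize}
\item Theorem \ref{T1} gives a criterion. Under the analyticity and nondegeneracy assumption (H2), and with zero or small individual state noise, all equilibria are Gaussian for all sensors \emph{if and only if} $Q\equiv\alpha P$.
\item Theorem \ref{T2} shows that the omission can be costly. In a family of games with piecewise constant coefficients, the Gaussian equilibrium is unique and a non-Gaussian one is better for every agent by an arbitrarily large factor.
\item Theorem \ref{T3} shows that these equilibria yield $\epsilon$-Nash equilibria for large populations.
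\end{itemize}

The mechanism is as follows. The average early action encodes the hidden shock, and the agents later decode it. Their early actions depend in turn on the average decoding error that they anticipate. In a model with two observations, the linearization of this loop at a Gaussian equilibrium is diagonal in the Hermite polynomials. The quadratic mode can have gain above one while the loop is a global contraction on affine functions. A degree count then forces a nonlinear solution.

The closest earlier results concern other mechanisms. In Witsenhausen's example \cite{wi} a controller signals on purpose, and Mitter and Sahai \cite{ms} showed that the gain over linear strategies is unbounded. Theorem \ref{T2} is a counterpart in which nobody has an incentive to signal. Ba\c{s}ar's nonlinear Nash equilibria \cite{ba} use redundant noiseless information. P\'alv\"olgyi and Venter \cite{pv} construct discontinuous equilibria of the Grossman--Stiglitz and Hellwig markets, where the price is observed exactly; in the former, the linear equilibrium is the only continuous one. Monteiro and Tourky \cite{mt} prove that the one-period Kyle model has only its linear equilibrium. Endogenous signals are also known to produce several \emph{linear} equilibria \cite{mv}, and linear equilibria with no finite state representation \cite{cj,ht}. Babichenko \cite{bab} characterizes the linear equilibria of finite-player LQG games with private signals. Zhang, Zhang and Yao \cite{zzy} treat partially observed mean-field games without perfect recall, and the response in their LQ example is affine. We know of no earlier non-Gaussian equilibrium of a mean-field LQG game with perfect recall and noisy private sensors.

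Section 2 formulates the game, states the main results and treats the case $Q\equiv\alpha P$. Section 3 solves a consistency condition with two observations. Section 4 transfers its nonlinear solutions to continuous time. Section 5 compares equilibrium costs, and Section 6 returns to the finite population. Three technical lemmas are proved in the Appendix.

\section{Mean-Field LQG Games with Hidden Common Noise}

Let $W,W_i,V_i$, $1\le i\le N$, be independent Brownian motions on $[0,T]$. Write $x^{(N)}=\frac1N\sum_ix_i$, and similarly for other averages. As in \cite{hw}, agent $\mathcal A_i$ has state, observation and cost
\begin{align}
dx_i&=[Ax_i+Bu_i+\alpha x^{(N)}+m]dt+\sigma dW_i+\tilde\sigma dW,\qquad x_i(0)=\xi_0,\notag\\
dy_i&=[Hx_i+\tilde Hx^{(N)}+h]dt+dV_i,\qquad y_i(0)=0,\notag\\
\mathcal J_i&=\E\Big[\int_0^T\big(Q(x_i-x^{(N)})^2+Ru_i^2\big)dt+Gx_i^2(T)\Big].\notag
\end{align}
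We call $(H,\tilde H)$ the sensor, and we assume throughout:

\medskip\noindent
(H1) $\alpha,\xi_0,G$ are constants, the other coefficients are bounded measurable functions of time, and $Q\ge0$, $\inf R>0$, $G\ge0$.
\medskip

Define
\[
(Ku)(t)=\int_0^te^{\int_s^tA}B(s)u(s)ds,
\]
and define $K_\alpha$ in the same way with $A+\alpha$ in place of $A$. An agent remembers its controls, so it can form the signal $Y_i=y_i-\int_0^\cdot(HKu_i+h)dt$. To avoid the usual circularity between control and observation, we call $u_i$ admissible if it is square integrable and progressively measurable both for the noises and for $Y_i$. The agent does not see $W$.

\medskip
\textbf{Problem (HN).} Find strategies $u_i=U_i(t,Y_i)$ such that no agent can lower its cost by an admissible deviation while the others keep their strategies.
\medskip

Let
\[
d\xi=[(A+\alpha)\xi+m]dt+\tilde\sigma dW,\quad \xi(0)=\xi_0,\qquad de_i=Ae_idt+\sigma dW_i,\quad e_i(0)=0.
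\]
Then, with errors measured in $L^2$ uniformly in time,
\begin{equation}\label{finite}
x^{(N)}=\xi+K_\alpha u^{(N)}+O(N^{-1/2}),\qquad x_i-x^{(N)}=K(u_i-u^{(N)})+e_i+O(N^{-1/2}).
\end{equation}
Let $\cH=L^2_{\mathcal F^W}(0,T;\mathbb R)$. We write $\|\cdot\|$ for the norm of $L^2(dt\otimes d\mathbb P)$ and $\|\cdot\|_p$ for that of $L^p(\mathbb P)$. We drop the index $i$. A limiting average control $v\in\cH$ determines
\[
z=\xi+K_\alpha v,\qquad x^\circ=z-Kv+e,\qquad f[v]=(H+\tilde H)z-HKv.
\]
Here $z$ is the limiting state-average, and $x^\circ+Ku$ is the individual state. For any $f\in\cH$ put
\[
Y^f=\int_0^\cdot(f+He)dt+V,
\]
with filtration $\cY^f_t$. The agent's signal is $Y^{f[v]}$.

\medskip
\textbf{Problem (LHN).} Given $v\in\cH$, minimize
\[
J(u)=\E\Big[\int_0^T\big(Q(x-z)^2+Ru^2\big)dt+Gx^2(T)\Big],\qquad x=x^\circ+Ku,
\]
over square integrable $\cY^{f[v]}$-progressive controls.

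\begin{definition}
A process $v\in\cH$ is an \emph{equilibrium} if the optimal control of (\textbf{LHN}) satisfies $v(t)=\E[u(t)|W]$ for a.e.\ $t$. Its \emph{cost} is $J(u)$. It is \emph{Gaussian} if $(z,W)$ is jointly Gaussian, that is, if each $z(t)$ is an affine functional of $W$.
\end{definition}

Introduce $\beta=B/R$ and
\[
\dot P+2AP-B\beta P^2+Q=0,\quad P(T)=G,\qquad S=Q-\alpha P.
\]
One half of our criterion needs a further assumption.

\medskip\noindent
(H2) $A,B,Q,R$ are real-analytic on $[0,T]$, $B(T)\ne0$, $G>0$, and $\int_0^T\tilde\sigma^2dt>0$.

\begin{theorem}\label{T1}
Let \emph{(H1)} hold.

\emph{(i)} If $S\equiv0$, then for every sensor there is exactly one equilibrium, and it is Gaussian.

\emph{(ii)} If \emph{(H2)} holds and $S\not\equiv0$, then there are a piecewise constant sensor and a number $\sigma_0>0$, both independent of $\sigma$, such that a non-Gaussian equilibrium exists whenever $\sup|\sigma|\le\sigma_0$.
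\end{theorem}

\begin{theorem}\label{T2}
For every $\eta>0$ there is a game satisfying \emph{(H1)}, with $A=\alpha=m=\sigma=0$, $R=1$ and piecewise constant coefficients, which has exactly one Gaussian equilibrium and also has a non-Gaussian equilibrium whose cost is less than $\eta$ times the Gaussian cost.
\end{theorem}

\begin{remark}
(1) The condition $S\equiv0$ says that the two Riccati solutions $P$ and $\Pi$ of \cite[Section 2]{hw} coincide. For $\alpha=0$ it says that $Q\equiv0$.

(2) For $\alpha=0$ the multiplicity is due to the term $\tilde Hx^{(N)}$ of the sensor. Indeed, if also $\tilde H=0$, the signal does not depend on $v$. The equilibrium condition is then the first-order condition for the strictly convex functional obtained by substituting $z=\E[x|W]$ in $J$. So there is exactly one equilibrium.

(3) Theorem \ref{T1}(ii) makes no assertion about large $\sigma$ or about a prescribed sensor. The observation noise has unit intensity in all our results.
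\end{remark}

We now derive the consistency condition. Put $\Lambda(s,t)=\exp\int_t^s(A-B\beta P)$ and
\[
g(t)=\E\Big[\int_t^T\Lambda(s,t)(Sz-Pm)(s)ds\,\Big|\,\mathcal F_t^W\Big],\qquad X=X[v]=Px^\circ-g.
\]
The drift of $g$ is $-(A-B\beta P)g-Sz+Pm$. It\^o's formula for $Px^2-2gx$ gives
\begin{equation}\label{square}
J(u)=C_v+\E\int_0^TR\,(u+\beta PKu+\beta X)^2dt
\end{equation}
for every square integrable $u$ adapted to the noises, where $C_v$ does not depend on $u$. Hence the unique optimal control solves the Volterra equation
\begin{equation}\label{opt}
u(t)=-\beta(t)\big\{P(t)(Ku)(t)+\E[X(t)|\cY_t^f]\big\},\qquad f=f[v].
\end{equation}
Conditional expectations of processes are taken as optional projections. For a function $\zeta$ of the state noises $(W,W_i)$, define the \emph{average estimate}
\[
\cE_t^f\zeta=\E\big[\E[\zeta|\cY^f_t]\,\big|\,W\big].
\]
Conditioning \eqref{opt} on $W$ shows that $v$ is an equilibrium if and only if
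\begin{equation}\label{CC}
v(t)=-\beta(t)\big\{P(t)(Kv)(t)+\cE_t^{f}X[v](t)\big\}
\end{equation}
holds with $f=f[v]$.

The operator $\cE^f_t$ preserves means. It contracts every $L^p$, and hence also the sub-Gaussian norm $\|\zeta\|_*=\sup_{p\ge1}p^{-1/2}\|\zeta\|_p$. Its dependence on the signal is governed by the increasing modulus
\[
\varpi(r)=r\sqrt{\log(\mathrm e+1/r)},\qquad \int_0^1\frac{dr}{\varpi(r)}=\infty.
\]

\begin{lemma}\label{stab}
There is a universal constant $C$ with the following properties.

\emph{(a)} Let $\cE,\cE'$ be the average estimates at time $t$ for the signals $\int_0^\cdot\mathsf d\,ds+V$ and $\int_0^\cdot\mathsf d'ds+V$, where $\mathsf d,\mathsf d'$ are functions of the state noises. Put $\Delta=\E\|\mathsf d-\mathsf d'\|_{L^2(0,t)}$. Then
\[
\|(\cE-\cE')\zeta\|_1\le C\|\zeta\|_*\varpi(\Delta),\qquad \|(\cE-\cE')\zeta\|_2\le C\|\zeta\|_*\varpi(\Delta)^{1/3}.
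\]
For each $\zeta\in L^2$, $\|(\cE-\cE')\zeta\|_2\to0$ as $\Delta\to0$.

\emph{(b)} Let $U$ be $\cY_t^f$-measurable and $w(W)=\E[U|W]$. For every Brownian motion $W'$ coupled with $W$,
\[
\E|w(W)-w(W')|\le C\|U\|_*\,\varpi\big(\E\|f(W)-f(W')\|_{L^2(0,t)}\big).
\]
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Here $g$ is deterministic. Let $\Gamma v$ be the right side of \eqref{CC} with $f=f[v]$. Then $\|\Gamma v(t)\|_*\le C+C\int_0^t\|v\|_*ds$. So the iterates $v_n=\Gamma^n0$ satisfy $\sup_{n,t}\|v_n(t)\|_*<\infty$. They are affine in $W$, because Gaussian conditioning is affine.

Let $v$ obey this bound, and let $v'\in\cH$ be arbitrary. We have $\|f[v]-f[v']\|_{L^2(0,t)}\le C\int_0^t|v-v'|ds$. Write
\[
\cE X-\cE'X'=(\cE-\cE')X+\cE'(X-X').
\]
Lemma \ref{stab}(a) gives
\begin{equation}\label{osg}
\|\Gamma v(t)-\Gamma v'(t)\|_1\le C\varpi\Big(\int_0^t\|v-v'\|_1ds\Big).
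\end{equation}
Thus $D(t)=\limsup_{n,k\to\infty}\int_0^t\|v_n-v_k\|_1ds$ satisfies $D(t)\le C\int_0^t\varpi(D)ds$. Osgood's lemma gives $D=0$. By the moment bounds, $v_n$ converges in $\cH$. The limit is affine in $W$, and \eqref{osg} shows that it is a fixed point. Applying \eqref{osg} and Osgood's lemma to this limit and any other equilibrium proves uniqueness.
\end{proof}

\section{A Consistency Condition with Two Observations}

Let $\theta,Z_1,Z_2$ be independent standard normal variables. Let $L^2_\theta$ be the space of square integrable functions of $\theta$. For $\varphi\in L^2_\theta$ consider the observations and the average estimate
\[
s_1=\sqrt2\,\theta+Z_1,\qquad s_2=\varphi(\theta)+Z_2,\qquad \cE_\varphi\zeta=\E\big[\E[\zeta|s_1,s_2]\,\big|\,\theta\big].
\]
For $\varphi=0$ only $s_1$ is informative, and $\cE_0$ is the Mehler operator:
\[
\cE_0\He_n=\rho^n\He_n,\qquad\rho=2/3,
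\]
where $\He_n$ are the monic Hermite polynomials. We study the fixed points of
\[
F(\varphi)=c\theta+b\,\cE_0\cE_\varphi\theta,\qquad b=\frac{23}2,\quad c=-\frac{19}4.
\]
The map $F$ is continuous by Lemma \ref{stab}. Its range is relatively compact, because $\|\cE_\varphi\theta\|_2\le1$ and $\cE_0$ is compact.

For an affine function $\varphi=k_0+k\theta$ we have
\begin{equation}\label{lam}
\cE_\varphi\theta=\lambda(k)\theta,\qquad\lambda(k)=\frac{2+k^2}{3+k^2},\qquad|\lambda'(k)|\le\frac18.
\end{equation}
Since $b\rho/8=23/24$, the map $F$ is a contraction on affine functions. Since $c+b\rho\lambda(1)=1$, its only affine fixed point is $\varphi=\theta$. At that point the posterior law of $\theta$ is $N(\hat\theta,1/4)$, where $\hat\theta=(\sqrt2s_1+s_2)/4$.

\begin{lemma}\label{diff}
The map $F$ is Fr\'echet differentiable in $L^2_\theta$ at $\varphi=\theta$. Its derivative is $b\,\cE_0\mathcal D$, where
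\[
\mathcal D\psi=\E\Big[\hat\theta\,\psi(\theta)Z_2+\E\big[(\theta-\hat\theta)\psi(\theta)(s_2-\theta)\,\big|\,s_1,s_2\big]\,\Big|\,\theta\Big].
\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\begin{lemma}\label{spec}
With $\lambda=3/4$, we have $F'(\theta)\He_n=\mu_n\He_n$, where $\mu_0=0$ and
\[
\mu_n=\frac b{16}\,\rho^n\big(1+\lambda+\dots+\lambda^{n-1}+n\lambda^{n-1}\big),\qquad n\ge1.
\]
In particular $\mu_1=\frac{23}{24}$, $\mu_2=\frac{299}{288}>1$, and $0<\mu_n\le\frac{23}{27}$ for $n\ge3$.
\end{lemma}
\begin{proof}
Let $\psi=\He_n$. The first term of $\mathcal D\psi$ is $\psi/4$. Let $\theta'=\hat\theta+Z/2$ be a posterior sample, with $Z$ an independent standard normal variable. Integration by parts in $Z$ turns the second term into
\[
\tfrac14\E\big[\psi'(\theta')(s_2-\theta')-\psi(\theta')\,\big|\,\theta\big].
\]
Given $\theta$, the pair $(\theta',s_2-\theta')$ is Gaussian. We have $\theta'\sim N(\lambda\theta,1-\lambda^2)$, so $\E[\He_j(\theta')|\theta]=\lambda^j\He_j(\theta)$. The variable $s_2-\theta'$ has conditional mean $\theta/4$, and its conditional covariance with $\theta'$ is $-\lambda/4$. Another integration by parts gives
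\[
\E[\psi'(\theta')(s_2-\theta')|\theta]=\tfrac14n\lambda^{n-1}\big(\theta\He_{n-1}-(n-1)\He_{n-2}\big)=\tfrac14n\lambda^{n-1}\He_n.
\]
Hence $\mathcal D\He_n=\frac14(1-\lambda^n+\frac14n\lambda^{n-1})\He_n$, which is the stated formula. It gives $\mu_1,\mu_2$ and $\mu_3=23/27$. For $n\ge4$ the bracket in $\mu_n$ is at most $6$ and $\rho^n\le16/81$.
\end{proof}

We use the Leray--Schauder degree \cite[Chapter 2]{de}. Besides homotopy invariance and additivity, we need two facts about a compact map $\Phi$ with no fixed point on the boundary of the domain. If its range lies in a closed affine subspace, the degree of $I-\Phi$ may be computed in that subspace. If $\Phi$ is differentiable at a fixed point and $1$ is not an eigenvalue of the derivative, the point is isolated and has index $(-1)^j$. Here $j$ counts the real eigenvalues above $1$ with algebraic multiplicity.

\begin{prop}\label{deg}
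There are a bounded open set $\cO\subset L^2_\theta$ and $\eta_0>0$ such that $\deg(I-F,\cO,0)=2$ and
\begin{equation}\label{gap}
\|\varphi-F(\varphi)\|_2\ge\eta_0\quad\text{if }\varphi\in\partial\cO,\text{ or if }\varphi\in\overline{\cO}\text{ is affine.}
\end{equation}
\end{prop}
\begin{proof}
The range of $F$ is bounded, so the degree on a large ball is $1$. By Lemma \ref{spec}, the fixed point $\theta$ is isolated and has index $-1$. Let $\cO$ be the large ball with a small closed ball around $\theta$ removed. The set in \eqref{gap} is closed and contains no fixed point. Compactness of $F$ then gives $\eta_0$.
\end{proof}

\section{Non-Gaussian Equilibria for Problem (LHN)}

This section proves Theorem \ref{T1}(ii). The sensor consists of two short pulses. Their gains are chosen so that the consistency condition is uniformly close to $\varphi=F(\varphi)$.

\medskip\noindent\textbf{Step 1. Removing the mean.}
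Put $p(t)=G\bar z(T)e^{\int_t^TA}$, $\bar v=-\beta p$ and $\bar z=\E\xi+K_\alpha\bar v$. This is a scalar linear equation for $\bar z(T)$, and it is solvable because $GB\beta\ge0$. Differentiation shows that
\[
P(t)\bar z(t)-p(t)=\int_t^T\Lambda(s,t)(S\bar z-Pm)(s)ds.
\]
So $\bar v$ solves the expectation of \eqref{CC}. A deterministic shift of $f$ does not change $\cE^f_t$. Therefore adding $\bar v$ turns an equilibrium for $\xi_0=m=0$ into one for the given data. From now on $\xi_0=m=0$.

\medskip\noindent\textbf{Step 2. The sensor.}
We choose $\ell>0$ small and then $\delta\ll\ell$. Put $\sigma_0=\delta^2$ and
\[
t_0=T-\ell,\qquad I_1=[t_0,t_0+\delta^2],\qquad I_2=[t_0+\delta,t_0+\delta+\delta^2].
\]
Write $\xi(t_0)=\omega\theta$, with $\omega>0$ and $\theta$ standard normal. Let $B_0,\beta_0,P_0$ be the values of $B,\beta,P$ at $t_0$. By (H2), these three numbers and $\omega$ stay away from zero as $\ell\to0$. Since $S$ is analytic and not identically zero, $B$ and $S$ have no zero in $[t_0,T)$ for small $\ell$. Hence
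\[
n(s)=B(s)\int_s^T\Lambda(r,t_0)S(r)e^{\int_s^r(A+\alpha)}dr
\]
has one sign there, and $\nu=\int_{t_0}^Tn(s)ds\neq0$. If $v$ vanishes before $t_0$, then
\begin{equation}\label{gt0}
\E[g(t_0)|\theta]=d_0\theta+\int_{t_0}^Tn(s)\E[v(s)|\theta]ds,
\end{equation}
where the constant $d_0$ does not depend on $v$. Define $\kappa_1,\kappa_2$, which do not depend on $\delta$ or $\sigma$, by
\begin{equation}\label{kappa}
\kappa_2B_0\beta_0^2P_0\omega\nu=-b,\qquad\kappa_1\omega+\kappa_2B_0\beta_0\rho\,(d_0-P_0\omega)=c.
\end{equation}
The sensor is zero outside $I_1\cup I_2$, and
\[
H=0,\quad\tilde H=\frac{\sqrt2}{\omega\delta}\quad\text{on }I_1;\qquad H=-\frac{\kappa_2}{\delta^2},\quad H+\tilde H=\frac{\kappa_1}\delta\quad\text{on }I_2.
\]

\medskip\noindent\textbf{Step 3. Freezing the information.}
Let $\cH_I$ consist of the elements of $\cH$ supported on $I_1\cup I_2$. Fix $f\in\cH_I$, and consider \eqref{CC} on $[t_0,T]$, with $v=0$ before $t_0$. The right side is affine in $v$. Its linear part has norm at most $C\ell$, both for $\|\cdot\|$ and for $\sup_t\|\cdot\|_*$. For small $\ell$ there is thus a unique solution $v^f$. It has mean zero, and
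\begin{equation}\label{apriori}
\sup_t\|v^f(t)\|_*+\sup_t\|X[v^f](t)\|_*\le C,
\end{equation}
with $C$ independent of $f,\ell,\delta$ and of $\sigma$ with $\sup|\sigma|\le\sigma_0$. By Lemma \ref{stab}(a) and dominated convergence, $f\mapsto v^f$ is continuous in $\cH$.

Define $\Psi f=f[v^f]\in\cH_I$. Before $t_0$ we have $\cE_t^f=\E$, so \eqref{CC} holds there as well. Every fixed point of $\Psi$ therefore gives an equilibrium.

\medskip\noindent\textbf{Step 4. Comparison with $F$.}
Define an affine isometry $\iota:L^2_\theta\to\cH_I$ and a linear contraction $\pi:\cH_I\to L^2_\theta$ by
\[
\iota\varphi=\delta^{-1}\big(\sqrt2\,\theta\,1_{I_1}+\varphi\,1_{I_2}\big),\qquad\pi f=\delta^{-1}\int_{I_2}\E[f(t)|\theta]dt.
\]
Then $\pi\iota=I$, and $\iota\pi$ is the nearest-point projection onto the range of $\iota$. Extend $\cE_0$ by $\cE_0\zeta=\cE_0\E[\zeta|\theta]$. Let $\cE_T^{f,0}$ denote $\cE_T^f$ computed with $\sigma=0$, and put
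\[
\Psi_0f=\iota\big(c\theta+b\,\cE_0\cE_T^{f,0}\theta\big).
\]
For $f=\iota\varphi$ and $\sigma=0$, the increments of $Y^f/\delta$ over $I_1$ and $I_2$ are sufficient statistics, and they are the observations $s_1,s_2$ of Section 3. Hence $\Psi_0\iota=\iota F$.

By \eqref{apriori}, $\|z(t)-\omega\theta\|_2\le C\sqrt\delta$ on $[t_0,t_0+2\delta]$. So for a suitable $C_0$ independent of $\delta$, both $\Psi$ and $\Psi_0$ take values in
\[
\cK_0=\big\{f\in\cH_I:\ \|(f-\iota0)1_{I_1}\|\le C_0\sqrt\delta\big\}.
\]

\begin{lemma}\label{close}
Uniformly over $\sup|\sigma|\le\delta^2$,
\[
\limsup_{\delta\to0}\ \sup_{f\in\cK_0}\|\Psi f-\Psi_0f\|\le C\sqrt\ell.
\]
\end{lemma}
\begin{proof}
All errors below are in $L^2(\mathbb P)$ and are uniform in $f\in\cK_0$, in $\sigma$ and in time. The symbol $o(1)$ refers to $\delta\to0$ with $\ell$ fixed. Write $v=v^f$.

Between the pulses, Lemma \ref{stab}(a) and the definition of $\cK_0$ give $\cE_t^fX(t)=\cE_0X(t)+o(1)$. Also $Kv(t)=o(1)$ and $\E[X(t)|\theta]=P_0\omega\theta-\E[g(t_0)|\theta]+o(1)$. The pulses have length $\delta^2$, so integrating \eqref{CC} yields
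\begin{equation}\label{early}
\delta^{-1}Kv(t)=B_0\beta_0\,\cE_0\big(g(t_0)-P_0\omega\theta\big)+o(1),\qquad t\in I_2.
\end{equation}
After the second pulse we have $\cE_s^f=\cE_T^f$, $Kv(s)=O(\ell)$ and $X(s)=P_0\omega\theta+O(\sqrt\ell)$. Hence
\[
v(s)=-\beta_0P_0\omega\,\cE_T^f\theta+O(\sqrt\ell).
\]
Since $\|He\|\le C|\kappa_2|\delta$, Lemma \ref{stab}(a) gives $\cE_T^f\theta=\cE_T^{f,0}\theta+o(1)$. Insert these facts in \eqref{gt0} and \eqref{early}, and use $\int|n|=|\nu|$. On $I_2$ we obtain
\[
\delta^{-1}Kv=B_0\beta_0\Big[\rho(d_0-P_0\omega)\theta-\nu\beta_0P_0\omega\,\cE_0\cE_T^{f,0}\theta+\nu\,O(\sqrt\ell)\Big]+o(1).
\]
By \eqref{kappa}, $\kappa_2\nu$ is bounded as $\ell\to0$, and
\[
\delta\,\Psi f=\kappa_1z+\kappa_2\delta^{-1}Kv=c\theta+b\,\cE_0\cE_T^{f,0}\theta+O(\sqrt\ell)+o(1)\quad\text{on }I_2.
\]
The contribution of $I_1$ to $\|\Psi f-\Psi_0f\|$ is at most $C_0\sqrt\delta$.
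\end{proof}

The map $\Psi$ need not be compact, because actions feed back into the signal during a pulse. The next lemma supplies the compactness we need.

\begin{lemma}\label{comp}
For fixed $\ell,\delta,\sigma$ there is a compact convex set $\cK\subset\cK_0$ with $\Psi_0(\cH_I)\subset\cK$ and $\Psi(\cK)\subset\cK$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\noindent\textbf{Step 5. The degree argument.}
By Lemma \ref{stab}(a), $\|\Psi_0f-\Psi_0f'\|\le C'\varpi(\|f-f'\|)^{1/3}$ with a universal $C'$. Choose $\eta\in(0,1)$ such that $\eta+C'\varpi(\eta)^{1/3}<\eta_0$. By Lemma \ref{close} we can fix $\ell$, and then $\delta$, so that $\|\Psi f-\Psi_0f\|\le\eta$ on $\cK_0$ whenever $\sup|\sigma|\le\sigma_0$. Put
\[
\mathcal V=\{f\in\cH_I:\ \pi f\in\cO,\ \|f-\iota\pi f\|<1\}.
\]
Let $\mathrm{pr}$ be the nearest-point projection onto $\cK$. Suppose that $f\in\overline{\mathcal V}$ solves
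\[
f=(1-r)\Psi_0f+r\,\Psi(\mathrm{pr}f)\qquad\text{for some }r\in[0,1].
\]
By convexity $f\in\cK$. So $\mathrm{pr}f=f$ and $\|f-\Psi_0f\|\le\eta$. It follows that $\|f-\iota\pi f\|\le\eta<1$ and
\[
\|\pi f-F(\pi f)\|_2\le\|f-\Psi_0f\|+\|\Psi_0f-\Psi_0\iota\pi f\|<\eta_0.
\]
By \eqref{gap}, $f\notin\partial\mathcal V$ and $\pi f$ is not affine. The homotopy is compact, so
\[
\deg(I-\Psi\circ\mathrm{pr},\mathcal V,0)=\deg(I-\Psi_0,\mathcal V,0)=\deg(I-F,\cO,0)=2.
\]
Thus $\Psi$ has a fixed point $f$ for which $\pi f$ is not affine. If the equilibrium $v=v^f$ were Gaussian, then $K_\alpha v$, hence $Bv$, $Kv$ and $f$, would be affine in $W$. Then $\pi f$ would be affine in $\theta$. This proves Theorem \ref{T1}(ii).\hfill$\Box$

\section{Comparison of Equilibrium Costs}

This section proves Theorem \ref{T2}. We add an observation that is pure noise in the Gaussian equilibrium and very informative in a non-Gaussian one.

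\medskip\noindent\textbf{Step 1. The game.}
Take $T=8$, $A=\alpha=m=h=\sigma=\xi_0=0$, $R=1$ and $G>1$. The coefficients $\tilde\sigma,B,Q,H,\tilde H$ vanish except as listed in the table. We write $\theta=W(1)$, $v_1=Kv(3)$ and $a=Kv(5)$. The $Z_j$ are increments of $V$. The constants $q\in(0,1)$, $\kappa_1,\kappa_2,k_*,\tau,L$ are chosen below.
\[
\begin{array}{c|l|l}
\text{interval}&\text{coefficients}&\text{event}\\\hline
{[0,1)}&\tilde\sigma=1&\text{shock }\theta\\
{[1,2)}&H=\sqrt2&s_1=\sqrt2\,\theta+Z_1\\
{[2,3)}&B=1&\text{action }u_1\\
{[3,4)}&H+\tilde H=\kappa_1,\ \tilde H=\kappa_2&s_2=\varphi+Z_2,\quad\varphi=\kappa_1\theta+\kappa_2v_1\\
{[4,5)}&B=1&\text{action }u_2\\
{[5,6)}&Q=q,\ H=\tau&s_3=\tau\theta+Z_3\\
{[6,7)}&H+\tilde H=-Lk_*,\ \tilde H=L&s_4=L(a-k_*\theta)+Z_4\\
{[7,8]}&B=\sqrt{1-1/G}&\text{action }u_3
\end{array}
\]
The signal drift is constant on each interval, so the increments $s_j$ are sufficient statistics. By Jensen's inequality, the optimal control vanishes where $B=0$ and takes constant values $u_1(s_1)$, $u_2(s_1,s_2)$, $u_3(s_1,\dots,s_4)$ on the three action intervals. In equilibrium, $v_1,\varphi$ and $a$ are therefore functions of $\theta$.

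Minimizing over $u_3$ leaves the cost
\begin{equation}\label{cost}
\E\big[u_1^2+u_2^2+q(u_1+u_2-a)^2+(\theta+u_1+u_2)^2\big]+(G-1)\mathsf V,
\end{equation}
where $\mathsf V=\E\Var(\theta|s_1,\dots,s_4)$. An individual agent cannot affect $\mathsf V$. With $\zeta=qa-\theta$, the first-order conditions are equivalent to
\[
(3+2q)u_1=\E[\zeta|s_1],\qquad(2+q)(u_1+u_2)=\E[\zeta|s_1,s_2]+u_1.
\]
Averaging gives
\[
v_1=\frac{\cE_0\zeta}{3+2q},\qquad a=\mathcal L_\varphi\zeta,\qquad\mathcal L_\varphi=\frac1{2+q}\Big(\cE_\varphi+\frac{\cE_0}{3+2q}\Big).
\]
The operator $\mathcal L_\varphi$ has norm at most $2/3$ in every $L^p$. So
\[
a=a_q(\varphi):=-(I-q\mathcal L_\varphi)^{-1}\mathcal L_\varphi\theta,\qquad\|a_q(\varphi)\|_*\le C.
\]
Choose
\[
c_1=c-b\rho^2/3,\qquad\kappa_1=c_1-2b\rho/q,\qquad\kappa_2=-2b(3+2q)/q.
\]
Equilibria then correspond one-to-one to the fixed points of
\[
F_q(\varphi)=c_1\theta-2b\,\cE_0a_q(\varphi).
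\]
This map does not depend on $k_*,\tau,L$ or $G$.

\medskip\noindent\textbf{Step 2. Two equilibria.}
By Lemma \ref{stab}(a) and the Neumann series, $F_q$ is continuous. Its range is relatively compact, and $\sup_\varphi\|F_q(\varphi)-F(\varphi)\|_2=O(q)$. For small $q$, Proposition \ref{deg} gives a fixed point $\varphi^\sharp$ that is not affine. The corresponding equilibrium is not Gaussian.

An equilibrium is Gaussian exactly when $\varphi$ is affine. By \eqref{lam},
\[
F_q(k_0+k\theta)=\Big(c_1+\frac{2b\rho\,r(k)}{1-qr(k)}\Big)\theta,\qquad r(k)=\frac{\lambda(k)+\rho/(3+2q)}{2+q}.
\]
The coefficient of $\theta$ has Lipschitz constant at most $\frac{23}{24}(1-2q/3)^{-2}$ in $k$. Fix $q$ so small that this is also below $1$. There is then exactly one affine fixed point $k\theta$, and hence exactly one Gaussian equilibrium. Define $k_*$ by $a_q(k\theta)=k_*\theta$. In the Gaussian equilibrium $s_4=Z_4$, so $\mathsf V$ equals
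\[
\mathsf V^{\rm G}=(3+k^2+\tau^2)^{-1}.
\]

\medskip\noindent\textbf{Step 3. Information in the non-Gaussian equilibrium.}
Put $\chi=a_q(\varphi^\sharp)-k_*\theta$. This function is not constant, since otherwise $\varphi^\sharp$ would be affine. We claim that it is real-analytic.

For any $\varphi\in L^2_\theta$, the density of $s=(s_1,s_2)$ satisfies $p(s)\ge C^{-1}\exp(-(|s|+C)^2/2)$. For any $\zeta\in L^2_\theta$, Bayes' formula therefore gives
\[
|\E[\zeta|s]|\le\E[\zeta^2|s]^{1/2}\le\|\zeta\|_2\,p(s)^{-1/2}\le C\exp\big((|s|+C)^2/4\big).
\]
The convolution $\Theta$ of $\E[\zeta|s]$ with the standard Gaussian density on $\mathbb R^2$ is thus entire, and $\cE_\varphi\zeta=\Theta(\sqrt2\theta,\varphi(\theta))$. Taking $\varphi=0$ shows that $\varphi^\sharp=F_q(\varphi^\sharp)$ is analytic. Taking $\varphi=\varphi^\sharp$ in $a=\mathcal L_\varphi\zeta$ then proves the claim. In particular, the level sets of $\chi$ are discrete.

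A discrete uncertainty is resolved faster than a continuous one (compare \cite{wv}). Estimate $\theta$ by the point of the level set $\{r:\chi(r)=\chi(\theta)\}$ nearest to $s_3/\tau$, taking the smaller one in a tie. The error is at most $2|Z_3|/\tau$. Almost surely, it is zero for all large $\tau$. Dominated convergence gives
\[
\tau^2\,\E\Var(\theta\,|\,s_3,\chi(\theta))\to0\qquad(\tau\to\infty).
\]
Fix $\tau$ such that $\E\Var(\theta|s_3,\chi(\theta))<\eta\mathsf V^{\rm G}$. Some bounded continuous function of $(s_3,\chi(\theta))$ then estimates $\theta$ with mean square error below $\eta\mathsf V^{\rm G}$. Evaluate that function at $(s_3,s_4/L)$. Since $s_4/L\to\chi(\theta)$, the non-Gaussian equilibrium has $\mathsf V=\mathsf V^\sharp<\eta\mathsf V^{\rm G}$ for large $L$. Fix such an $L$.

In both equilibria, neither $\mathsf V$ nor the first term of \eqref{cost} depends on $G$. As $G\to\infty$, the ratio of the costs tends to $\mathsf V^\sharp/\mathsf V^{\rm G}<\eta$. This proves Theorem \ref{T2}.\hfill$\Box$

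\section{$\epsilon$-Nash Equilibrium for Problem (HN)}

\begin{definition}
A strategy profile is an $\epsilon$-Nash equilibrium if no admissible unilateral deviation lowers the deviator's cost by more than $\epsilon$.
\end{definition}

Every equilibrium constructed above satisfies $\sup_t\|v(t)\|_*<\infty$, so the next theorem applies to all of them.

\begin{theorem}\label{T3}
Let \emph{(H1)} hold, and let $v$ be an equilibrium with cost $J^*$ and $\sup_t\|v(t)\|_*<\infty$. For every $\epsilon>0$ there is a bounded nonanticipative strategy $U$, Lipschitz in the signal path, with the following property. For all large $N$, the profile $u_i=U(t,Y_i)$ is an $\epsilon$-Nash equilibrium of \emph{(\textbf{HN})}, and
\[
|\mathcal J_i-J^*|\le\epsilon,\qquad\sup_t\|x^{(N)}(t)-z(t)\|_2\le\epsilon.
\]
\end{theorem}
\begin{proof}
Let $f=f[v]$, and let $u$ be the optimal control. By \eqref{opt}, $\sup_t\|u(t)\|_*<\infty$. Truncate $u$ at a large level $L$, and approximate by step strategies that are Lipschitz functions of finitely many past signal values. This gives a Lipschitz strategy with
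\[
|U|\le L,\qquad\|U(\cdot,Y^f)-u\|\le C\exp(-L^2/C).
\]
The equation $v^U(t)=\E[U(t,Y^{f[v^U]})|W]$ is a pathwise Volterra equation. By \eqref{tv} below, its Lipschitz constant is at most $CL$. It has a unique solution, and Gronwall's inequality gives $\|v^U-v\|\le C\exp(CL-L^2/C)$.

Fix $C_1>\max\{\|u\|^2+1,(J^*+1)/\inf R\}$. Let the agents $j\ne i$ use $U$. Let agent $i$ use either $U$ or an admissible control with $\|u_i\|^2\le C_1$. Given $W$, the variables $U(t,Y_j^{f[v^U]})$ are independent with mean $v^U(t)$. By \eqref{finite}, the Lipschitz property of $U$ and Gronwall's inequality, $\|u^{(N)}-v^U\|\le C_UN^{-1/2}$. Put
\[
\Delta=\exp(CL-L^2/C)+(1+C_U)N^{-1/2}.
\]
Uniformly in time, the processes $x^{(N)}-z$ and $x_i-x_i^\circ-Ku_i$, and the difference between the drifts of $Y_i$ and $Y_i^f$, are $O(\Delta)$ in $L^2$.

The law of a Brownian motion plus an adapted drift $\mathsf d$ has relative entropy at most $\frac12\|\mathsf d\|^2$ with respect to Wiener measure \cite{le}. Apply this to $Y_i-\int_0^\cdot(f+He_i)dt$, conditionally on $(W,W_i)$, and use Pinsker's inequality. The laws of $(W,W_i,Y_i)$ and $(W,W_i,Y^f_i)$ are then within $C\Delta$ in total variation.

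Below, $o(1)$ refers to letting $N\to\infty$ and then $L\to\infty$, uniformly over the controls of agent $i$ just described. In particular $L^2\sqrt\Delta=o(1)$.

If agent $i$ uses $U$, the total variation bound gives $\|u_i\|^2\le\|u\|^2+o(1)\le C_1$. So in both cases $\mathcal J_i=J(u_i)+O(\Delta)$. If agent $i$ uses $U$, the same bound and \eqref{square} give
\[
J(u_i)=J\big(U(\cdot,Y_i^f)\big)+O(L^2\sqrt\Delta)=J^*+o(1).
\]
If agent $i$ deviates, then $u_i+\beta PKu_i$ is adapted to $Y_i$, and \eqref{square} gives
\[
J(u_i)\ge C_v+\int_0^TR\beta^2\,\E\Var\big(X(t)\,\big|\,Y_i(s),\,s\le t\big)dt=J^*+o(1).
\]
The last equality follows by truncating $X(t)$ and applying \eqref{var} below with the total variation bound. Finally, a deviation with $\|u_i\|^2>C_1$ costs more than $J^*+1$. Choose $L$ large and then $N$ large.
\end{proof}

\section{Appendix}

\noindent\textbf{Appendix A. Proof of Lemma \ref{stab}.}
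For deterministic drifts, the Cameron--Martin formula and Pinsker's inequality give, on $[0,t]$,
\begin{equation}\label{tv}
d_{\rm TV}\Big(\int_0^\cdot\mathsf d\,ds+V,\ \int_0^\cdot\mathsf d'ds+V\Big)\le\tfrac12\|\mathsf d-\mathsf d'\|_{L^2(0,t)}.
\end{equation}
Condition on the state noises. The two joint laws of state noises and signal are then within $\Delta/2$ in total variation. For $|\zeta|\le1$ and any signal $Y$,
\begin{equation}\label{var}
\E\big[\E[\zeta|Y]^2\big]=\max_{|\gamma|\le1}\E\big[2\zeta\gamma(Y)-\gamma(Y)^2\big].
\end{equation}
This quantity is therefore Lipschitz in the joint law for total variation, and it changes by at most $C\Delta$. For $W$-measurable $\zeta'$ we have $\E[\zeta'\cE\zeta]=\E\big[\E[\zeta'|Y]\E[\zeta|Y]\big]$. Polarization and duality give
\[
\|(\cE-\cE')\zeta\|_1\le C\Delta\|\zeta\|_\infty.
\]

Now let $\|\zeta\|_*=1$, and truncate $\zeta$ at level $L$. The remainder has $L^1$ norm at most $C\exp(-L^2/C)$. Taking $L$ to be a large multiple of $\sqrt{\log(\mathrm e+1/\Delta)}$ proves the first bound in (a). The second follows from $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. The last assertion of (a) follows by density.

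For (b), suppose first that $|U|\le L$. By \eqref{tv},
\[
|w(W)-w(W')|\le L\|f(W)-f(W')\|_{L^2(0,t)}.
\]
Since $W$ and $W'$ have the same law, the same truncation proves the general case.\hfill$\Box$

\bigskip\noindent\textbf{Appendix B. Proof of Lemma \ref{diff}.}
Write $M(\varphi)=\cE_\varphi\theta$. Fix $\varphi\in L^2_\theta$ and a bounded $\psi$. Let $p_t$ be the density of $(\theta,s)$ in the model with $\varphi+t\psi$. Let $\E_t$ be its expectation and $\hat\theta_t(s)=\E_t[\theta|s]$. With $Z=s_2-\varphi(\theta)-t\psi(\theta)$,
\[
\partial_tp_t=\Sigma_1p_t,\qquad\partial_t^2p_t=\Sigma_2p_t,\qquad\Sigma_1=\psi Z,\qquad\Sigma_2=\psi^2(Z^2-1).
\]
Differentiate $\int(\theta-\hat\theta_t)p_t\,d\theta=0$ twice in $t$. This is allowed because $\psi$ and the derivatives of the Gaussian density are bounded. We get
\[
\partial_t\hat\theta_t=\E_t[(\theta-\hat\theta_t)\Sigma_1|s],\qquad
\partial_t^2\hat\theta_t=\E_t[(\theta-\hat\theta_t)\Sigma_2|s]-2\,\partial_t\hat\theta_t\,\E_t[\Sigma_1|s].
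\]
Under $p_t$, the variables $\theta$ and $Z$ are standard normal, and $\|\hat\theta_t\|_r\le\|\theta\|_r$ for all $r\ge1$. For $1\le r<r'\le2$, H\"older's inequality gives, uniformly in $\varphi$ and $t$,
\[
\|\partial_t\hat\theta_t+\hat\theta_t\Sigma_1\|_r\le C_{r,r'}\|\psi\|_{r'},\qquad
\|\partial_t^2\hat\theta_t+2\Sigma_1\partial_t\hat\theta_t+\hat\theta_t\Sigma_2\|_1\le C\|\psi\|_3^2.
\]
These two expressions are $p_t^{-1}\partial_t(\hat\theta_tp_t)$ and $p_t^{-1}\partial_t^2(\hat\theta_tp_t)$. Integrate Taylor's formula for $\hat\theta_tp_t$ against bounded functions of $\theta$. With $\mathcal R(\psi)=M(\theta+\psi)-M(\theta)-\mathcal D\psi$, we obtain
\[
\|M(\varphi+\psi)-M(\varphi)\|_r+\|\mathcal D\psi\|_r\le C_{r,r'}\|\psi\|_{r'},\qquad\|\mathcal R(\psi)\|_1\le C\|\psi\|_3^2.
\]
The first estimate extends to all $\psi\in L^2_\theta$ by continuity.

Let $\|\psi\|_2=\eta\le1$. Split $\psi=\psi_1+\psi_2$, where $\psi_1=\psi1_{\{|\psi|\le\sqrt\eta\}}$. Then $\|\psi_1\|_3^2\le\eta^{5/3}$ and $\|\psi_2\|_{3/2}\le\eta^{7/6}$. Since
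\[
\mathcal R(\psi)=\mathcal R(\psi_1)+M(\theta+\psi)-M(\theta+\psi_1)-\mathcal D\psi_2,
\]
we have $\|\mathcal R(\psi)\|_1\le C\eta^{7/6}$. Also $\|\mathcal R(\psi)\|_{7/4}\le C\eta$. Interpolation gives $\|\mathcal R(\psi)\|_{3/2}=o(\eta)$.

By Nelson's theorem \cite{ne}, the Mehler operator with parameter $\rho$ is a contraction from $L^r$ to $L^2$ when $r\ge1+\rho^2$. Here $1+\rho^2=13/9<3/2$. Hence $\cE_0\mathcal D$ is bounded on $L^2_\theta$, and $\|\cE_0\mathcal R(\psi)\|_2=o(\eta)$.\hfill$\Box$

\bigskip\noindent\textbf{Appendix C. Proof of Lemma \ref{comp}.}
Constants here may depend on $\ell$ and $\delta$. Expand $W$ in independent standard normal coordinates $\gamma_j$, and let $\gamma_j'$ be independent copies. Let $W^n$ have coordinates $r_n\gamma_j+\sqrt{1-r_n^2}\,\gamma_j'$ for $j\le n$, where $r_n=1-1/n$, and $\gamma_j'$ for $j>n$. The operators $\mathcal S_n\zeta=\E[\zeta(W^n)|W]$ are diagonal in the Hermite basis. They are compact on $L^2$ and converge strongly to the identity. Define the seminorms
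\[
D_n(f,t)=\E\|f(W)-f(W^n)\|_{L^2(0,t)}.
\]
Since $D_n(f,T)^2\le2\langle f,f-\mathcal S_nf\rangle_{\cH}$, they tend to zero uniformly on compact subsets of $\cH$. The range of $\Psi_0$ is relatively compact. So there are positive numbers $\eta_n\to0$ that dominate $D_n(f,T)$ for all $f\in\Psi_0(\cH_I)$ and for $f=(H+\tilde H)\xi$.

For $f\in\cH_I$ we have $v^f(t)=\E[u(t)|W]$, where $u$ solves the equation in \eqref{opt} with this $f$ and $X=X[v^f]$. By \eqref{apriori}, $\sup_t\|u(t)\|_*\le C$. Moreover, $\Psi f$ is $(H+\tilde H)\xi$ plus a Volterra integral of $v^f$ with bounded kernel. Lemma \ref{stab}(b) therefore gives
\begin{equation}\label{inv}
D_n(\Psi f,t)\le\eta_n+C_2\int_0^t\varpi(D_n(f,s))ds.
\end{equation}
Let $\dot w_n=C_2\varpi(w_n)$ with $w_n(0)=\eta_n$. Since $\int_0^1dr/\varpi(r)=\infty$, we have $w_n(T)\to0$.

Let $\cK$ consist of those $f\in\cK_0$ which satisfy $D_n(f,t)\le w_n(t)$ for all $n,t$, and which have a version with
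\[
\|f(t)\|_4\le C_3,\qquad\|f(t)-f(s)\|_2\le C_3|t-s|^{1/2}\qquad(s,t\in I_j,\ j=1,2).
\]
By \eqref{apriori}, we can choose $C_3$ so that these last two bounds hold on the ranges of $\Psi$ and $\Psi_0$. The set $\cK$ is closed and convex, and it contains $\Psi_0(\cH_I)$. By \eqref{inv}, $\Psi(\cK)\subset\cK$.

For each $n$, the Arzel\`a--Ascoli theorem shows that $\mathcal S_n\cK$ is relatively compact in $L^2(dt\otimes d\mathbb P)$. For $f\in\cK$ we have $\E\|f-\mathcal S_nf\|_{L^2(0,T)}\le w_n(T)$. With the fourth moment bound, this gives $\sup_{f\in\cK}\|f-\mathcal S_nf\|\to0$. Hence $\cK$ is compact.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{bab} S. Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140, 2026.

\bibitem{ba} T. Ba\c{s}ar. A counterexample in linear-quadratic games: existence of nonlinear Nash solutions. \emph{J. Optim. Theory Appl.}, \textbf{14}, 425--430, 1974.

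\bibitem{bfh} A. Bensoussan, X. Feng and J. Huang. Linear-quadratic-Gaussian mean-field-game with partial observation and common noise. \emph{Math. Control Relat. Fields}, \textbf{11}, 23--46, 2021.

\bibitem{cj} R. Chahrour and K. Jurado. Revisiting the forecasts of others. Working paper, 2024.

\bibitem{cnw} T. Chen, T. Nie and Z. Wu. Indefinite linear-quadratic partially observed mean-field game. arXiv:2508.01568, 2025.

\bibitem{de} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, Berlin, 1985.

\bibitem{fc} D. Firoozi and P. E. Caines. $\epsilon$-Nash equilibria for major minor LQG mean field games with partial observations of all agents. arXiv:1810.04369, 2018.

\bibitem{hw} J. Huang and S. Wang. A class of mean-field LQG games with partial information. arXiv:1403.5859, 2014.

\bibitem{hcm} M. Huang, P. E. Caines and R. P. Malham\'e. Distributed multi-agent decision-making with partial observations: asymptotic Nash equilibria. \emph{Proc. 17th MTNS}, Kyoto, 2006.

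\bibitem{hmc} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, \textbf{6}, 221--251, 2006.

\bibitem{ht} Z. Huo and N. Takayama. Rational expectations models with higher-order beliefs. \emph{Rev. Econ. Stud.}, accepted 2024.

\bibitem{ll} J. M. Lasry and P. L. Lions. Mean field games. \emph{Japan J. Math.}, \textbf{2}, 229--260, 2007.

\bibitem{le} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{49}, 885--899, 2013.

\bibitem{mv} C. Manzano and X. Vives. Public and private learning from prices, strategic substitutability and complementarity, and equilibrium multiplicity. CESifo Working Paper 3137, 2010.

\bibitem{ms} S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In \emph{Learning, Control and Hybrid Systems}, Springer, 281--293, 1999.

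\bibitem{mt} P. Monteiro and R. Tourky. The one-period Kyle model has one equilibrium. arXiv:2607.23585, 2026.

\bibitem{ne} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, \textbf{12}, 211--227, 1973.

\bibitem{pv} D. P\'alv\"olgyi and G. Venter. Multiple equilibria in noisy rational expectations economies. Working paper, 2016.

\bibitem{to} R. M. Townsend. Forecasting the forecasts of others. \emph{J. Polit. Econ.}, \textbf{91}, 546--588, 1983.

\bibitem{wi} H. S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, \textbf{6}, 131--147, 1968.

\bibitem{wv} Y. Wu and S. Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory}, \textbf{57}, 4857--4879, 2011.

\bibitem{zzy} X. Zhang, X. Zhang and W. Yao. Partially observed mean field games without perfect recall: optimality conditions and equilibria. arXiv:2609.00880, 2026.

\end{thebibliography}
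\end{document}
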